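# Global convergence of the lagged iteration for power-law diffusion with nonnegative data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lagged (Picard) iteration solves a nonlinear diffusion equation by repeatedly freezing the diffusivity. We study it for $-\nabla\cdot(u^mK\nabla u)+g(x,u)=f$ with $m>-1$, $f\ge0$, positive Dirichlet data, and exact linear solves, allowing geometric relaxation with a parameter $\omega$. For $g=0$, each step multiplies a weighted $H^1$ norm of the logarithmic error by at most $\max\{|1-\omega|,|1-\omega(1+m)|\}$. This factor is sharp. It equals $|m|$ without relaxation and $|m|/(2+m)$ for the best $\omega$, however large the data, the initial error, or the contrast of $u^m$. When the factor is below one, global linear convergence persists for absorption terms with growth exponent between $1+m$ and $1/\omega$. This includes backward Euler steps of any size for $-1<m<0$. We also prove global convergence, with a mesh-independent factor and with zero boundary values allowed, for the midpoint difference scheme when $|m|<1$ and $\omega\le1$, and for the arithmetic-mean scheme when $m\ge1$ and $\omega\le1/(1+m)$. For backward Euler steps with $m>0$, the number of iterations can grow in proportion to the number of nodes. In that case we find the exact region, a cardioid, that contains the spectrum of the continuous iteration linearized at a positive solution. It follows that GMRES, preconditioned by the lagged operator, solves the continuous Jacobian system there in a number of steps that is at most logarithmic in the contrast, uniformly in the time step.

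**Key words.** lagged diffusivity, Picard iteration, Newton–Krylov methods, porous medium equation, fast diffusion, global convergence, GMRES method

**AMS subject classifications.** 65H10, 65N22, 65F10, 35J62

## 1. Introduction

We wish to compute a positive solution $u_*$ of

$$\mathcal F(u)\equiv\nabla\cdot(u^mK\nabla u)-g(x,u)+f=0,\tag{1.1}$$

where $K=K(x)$ is symmetric positive definite and $f\ge0$. Exponents $m>0$ occur in porous media and radiation diffusion, and $-1<m<0$ gives fast diffusion. A backward Euler step for the evolution equation has the form (1.1) with $g=u/\Delta t$.

Brown, Walker, Wasyk, and Woodward [4] studied matrix-free Newton–Krylov methods in which an inexpensive approximation $\tilde F(u,w)\approx F(w)$ is used in the finite differences. Their simplest example lags the diffusivity. We use it in the form

$$\tilde{\mathcal F}(u,w)\equiv\nabla\cdot(u^mK\nabla w)-\frac{g(x,u)}{u}\,w+f,\tag{1.2}$$

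which agrees with theirs when $g$ is linear in $u$ or zero. Since (1.2) is affine in $w$, their method with exact linear solves becomes the *lagged iteration* $\tilde{\mathcal F}(u_k,u_{k+1})=0$, also called the Picard or Kačanov iteration.

The convergence theorem of [4] is local. It requires the error in the Jacobian to be less than $1/(2n\|F'(u_*)^{-1}\|)$, where $n$ is the number of unknowns. The authors observe that the lagged approximation usually violates their hypotheses, and in their experiments it did worst for a diffusivity that vanishes like a power of $u$. Our aim is to find out when lagging works for power laws.

Other available results do not settle this. When the coefficient depends on $|\nabla u|$, global convergence can be derived from the decrease of an energy (see [6]), but that argument does not apply to (1.1). For coefficients depending on $u$, contraction arguments assume uniform ellipticity and small data; a recent instance is [8, Thm. 4]. For Richards' equation, the conditions recorded in [10, Remark 3.5] for the modified Picard method tie the time step to the mesh and to a regularization parameter. Stabilized L- and M-schemes can handle degeneracy [7], [13], but they are different iterations. Lagged operators are also widely used as preconditioners [9]. Related preconditioners are analyzed in [1], [12] under mesh refinement, with the time step tied to the mesh size.

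We show that, for nonnegative data and a natural class of absorption terms, the lagged iteration with suitable relaxation converges globally at a rate determined by the exponents alone. We know of no earlier result of this kind. The rate $|m|$ is the one that the theory of homogeneous monotone maps would suggest [5]. That theory is unavailable here, because increasing a diffusivity can either raise or lower the solution. We use instead an exact identity for logarithmic errors.

The identity is closely related to the estimate of Bogachev, Kirillov, and Shaposhnikov [2], which bounds the relative Fisher information of two stationary Fokker–Planck densities by the difference of their drifts. Quotient test functions, and our lower growth condition on $g$, are familiar from the uniqueness theorem of Brezis and Oswald [3]. The Kirchhoff substitution $z=u^{1+m}$ makes (1.1) semilinear, and we use it to prove existence. It does not similarly simplify the iteration or, in general, the difference schemes.

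Section 2 treats the continuous problem. Section 3 treats two standard difference schemes on arbitrary meshes, one of them the scheme of [4]. Section 4 concerns the lagged operator as a preconditioner and establishes sharpness. Section 5 summarizes the results and their limits.

Throughout, $m>-1$ and $m\ne0$, the linear problems in the iteration are solved exactly, and

$$E(t)\equiv e^t-1-t\ge0 .$$

## 2. The continuous problem

We first state the algorithm and show that it is well defined, and then analyze its convergence.

### 2.1. The relaxed lagged iteration

*Assumption 2.1.* The set $\Omega\subset\mathbb R^d$ is a bounded, connected Lipschitz domain, and $\Sigma\subseteq\partial\Omega$ has positive surface measure. The matrix $K$ is measurable, symmetric, bounded, and uniformly positive definite. Also, $0\le f\in L^\infty(\Omega)$, and $u_D\in H^1(\Omega)$ is bounded above and below by positive constants.

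All equations are understood weakly, with the value $u_D$ on $\Sigma$ and zero flux on the rest of the boundary. We write $V=\{v\in H^1(\Omega):v|_\Sigma=0\}$. We denote by $\mathcal U$ the set of $u\in u_D+V$ that are bounded above and below by positive constants, which may depend on $u$.

The second assumption involves the relaxation parameter $\omega>0$.

*Assumption 2.2.* We have $0\le g(\cdot,s)\in L^\infty(\Omega)$ for each $s>0$. For each $x$, the function $g(x,s)/s^{1+m}$ is nondecreasing in $s$, and $g(x,s)/s^{1/\omega}$ is nonincreasing in $s$.

Such a $g$ is continuous and nondecreasing in $s$, with $g(x,0+)=0$. The choice $g\equiv0$ is allowed for every $\omega$. If $g\not\equiv0$, the assumption forces $\omega(1+m)\le1$.

**Algorithm 2.3: Relaxed lagged iteration**

> Let $u_0\in\mathcal U$ and $\omega>0$ be given.
>
> For $k=0,1,\dots$:
>
> 1. Solve the linear problem $\tilde{\mathcal F}(u_k,w_k)=0$ for $w_k$.
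> 2. Set $u_{k+1}=u_k^{1-\omega}w_k^{\omega}$.

The ordinary lagged iteration is the case $\omega=1$.

**Lemma 2.4.** *Under Assumptions 2.1 and 2.2, the functions $w_k$ and $u_k$ are uniquely defined and belong to $\mathcal U$. Moreover, (1.1) has a solution $u_*\in\mathcal U$.*

*Proof.* Consider $-\nabla\cdot(A\nabla w)+cw=f$, where $A$ is bounded and uniformly elliptic, $0\le c\in L^\infty$, and the Dirichlet data are bounded and at least $\delta>0$. The Lax–Milgram lemma and Stampacchia's truncation argument [14] give a unique solution, which is bounded.

Let $\xi\in V$ solve $-\nabla\cdot(A\nabla\xi)=c$. It is also bounded. Testing its equation with $e^{-\xi}\varphi$, where $0\le\varphi\in V\cap L^\infty$, gives

$$\int_\Omega \big(A\nabla e^{-\xi}\cdot\nabla\varphi+ce^{-\xi}\varphi\big)=-\int_\Omega e^{-\xi}\varphi\,A\nabla\xi\cdot\nabla\xi\le0 .$$

The weak maximum principle yields $w\ge\delta e^{-\xi}$. The first assertion follows by induction on $k$.

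For the second, put $z=u^{1+m}$. Then (1.1) becomes

$$-(1+m)^{-1}\nabla\cdot(K\nabla z)+g(x,z^{1/(1+m)})=f .$$

Let $\bar z$ be the solution for $g=0$. Extend the nonlinearity by zero for $z\le0$, and freeze it for $z\ge\|\bar z\|_\infty$. It is then bounded, continuous, and nondecreasing in $z$, so convex minimization gives a solution. The maximum principle gives $0\le z\le\bar z$. By Assumption 2.2, the nonlinear term equals $cz$ with $0\le c\in L^\infty$. The first part of the proof now bounds $z$ away from zero. ∎

### 2.2. A global convergence analysis

Fix a solution $u_*\in\mathcal U$, and define

$$\langle a,b\rangle_*\equiv\int_\Omega u_*^{1+m}K\nabla a\cdot\nabla b,\qquad G(t)\equiv e^{-(1+m)t}g(x,u_*e^t).$$

We suppress the dependence of $G$ on $x$. On $V$, the norm $\|\cdot\|_*$ is equivalent to the $H^1$ norm.

Consider one step of the algorithm, starting from $v\in\mathcal U$, with $\tilde{\mathcal F}(v,w)=0$. Set

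$$y=\log\frac v{u_*},\qquad y_+=\log\frac{v^{1-\omega}w^\omega}{u_*},\qquad p=\log\frac{v^mw}{u_*^{1+m}}.\tag{2.1}$$

With $\alpha\equiv1-\omega$ and $\beta\equiv1-\omega(1+m)$, we have

$$\omega p=y_+-\beta y,\qquad \omega(p-my)=y_+-\alpha y.\tag{2.2}$$

The analysis rests on the following identity.

**Lemma 2.5.** *Under Assumptions 2.1 and 2.2,*

$$\langle p-my,p\rangle_*+\int_\Omega\big[G(y)(e^p-1)-G(0)p\big]+\int_\Omega fE(-p)=0.\tag{2.3}$$

*Proof.* Both $p$ and $1-e^{-p}$ belong to $V\cap L^\infty$. Note that $v^mwe^{-p}=u_*^{1+m}$ and $g(x,v)w/v=G(y)e^p$. Testing the equation for $w$ with $1-e^{-p}$ therefore gives

$$\langle\log w,p\rangle_*+\int_\Omega G(y)(e^p-1)=\int_\Omega f(1-e^{-p}).$$

Testing the equation for $u_*$ with $p$ gives

$$\langle\log u_*,p\rangle_*+\int_\Omega G(0)p=\int_\Omega fp .$$

Subtract, and use $\log(w/u_*)=p-my$. ∎

Using two different test functions has made the weight in the first term of (2.3) independent of the iterates. The price is the last term, which has a favorable sign when $f\ge0$. The next lemma deals with the middle term.

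**Lemma 2.6.** *Suppose that Assumption 2.2 holds. Set $\Gamma\equiv0$ if $\beta\le0$, and otherwise set*

$$\Gamma(t)\equiv\frac1\omega\int_0^t\big[G(\tau/\beta)-G(0)\big]\,d\tau .$$

*Then $\Gamma$ is convex and nonnegative, and for all real $y$ and $p$,*

$$G(y)(e^p-1)-G(0)p\ge\Gamma(\beta y+\omega p)-|\beta|\,\Gamma(y).\tag{2.4}$$

*Proof.* If $\beta\le0$, then $g\equiv0$ or $\beta=0$. In either case $G$ is constant in $t$, and the left side equals $G(0)E(p)\ge0$.

Otherwise $0<\beta<1$. Since $G$ is nondecreasing, $\Gamma$ is convex with minimum $\Gamma(0)=0$. In particular $\Gamma(\beta y)\le\beta\Gamma(y)$.

The function $G(t)e^{-\beta t/\omega}=e^{-t/\omega}g(x,u_*e^t)$ is nonincreasing. Hence $G(y+\omega s/\beta)\le G(y)e^s$ for $s\ge0$, and the reverse inequality holds for $s\le0$. For either sign of $p$, it follows that

$$\Gamma(\beta y+\omega p)-\Gamma(\beta y)=\int_0^p\big[G(y+\omega s/\beta)-G(0)\big]\,ds\le G(y)(e^p-1)-G(0)p .$$

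This proves (2.4). ∎

We can now prove the first main result.

**Theorem 2.7.** *Suppose that Assumptions 2.1 and 2.2 hold and that $0<\omega<2/\max\{1,1+m\}$, so that*

$$\rho\equiv\max\{|1-\omega|,\ |1-\omega(1+m)|\}<1 .$$

*Then (1.1) has exactly one solution $u_*\in\mathcal U$. For every $u_0\in\mathcal U$, the errors $y_k=\log(u_k/u_*)$ of Algorithm 2.3 satisfy*

$$\mathcal E(y_{k+1})\le\rho\,\mathcal E(y_k),\qquad \mathcal E(y)\equiv\frac{|m|}{2\omega\rho}\|y\|_*^2+\int_\Omega\Gamma(y).\tag{2.5}$$

*In particular, $\log u_k\to\log u_*$ geometrically in $H^1(\Omega)$. If $g\equiv0$, then*

$$\|y_{k+1}\|_*\le\rho\,\|y_k\|_*.\tag{2.6}$$

*Proof.* Label $\alpha$ and $\beta$ as $\rho_1$ and $\rho_2$, with $|\rho_2|\le|\rho_1|=\rho$. They are distinct, since $\alpha-\beta=\omega m$. Set

$$\gamma\equiv\frac12\Big(1-\frac{\rho_2}{\rho_1}\Big)=\frac{\omega|m|}{2\rho}\in(0,1].$$

Then $y_+-\rho_2y=\gamma(y_++\rho_1y)+(1-\gamma)(y_+-\rho_1y)$. By (2.2),

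$$\omega^2\langle p-my,p\rangle_*=\langle y_+-\rho_1y,\;y_+-\rho_2y\rangle_*\ge\gamma\big(\|y_+\|_*^2-\rho^2\|y\|_*^2\big).$$

Insert this and (2.4) into (2.3), and discard the last term of (2.3). We obtain

$$\frac{\gamma}{\omega^2}\|y_+\|_*^2+\int_\Omega\Gamma(y_+)\le\rho^2\frac{\gamma}{\omega^2}\|y\|_*^2+|\beta|\int_\Omega\Gamma(y).$$

This gives (2.5), and it gives (2.6) when $g\equiv0$. The value $\mathcal E(y_0)$ is finite because $y_0\in V\cap L^\infty$. Any solution in $\mathcal U$ is a fixed point of the algorithm, and so it equals $u_*$ by (2.5). ∎

*Remark.* Proposition 4.4 shows that the constant in (2.6) is the best possible. The main special cases are listed below, with $0\le c\in L^\infty$.

| $g$ | Exponents | $\omega$ | $\rho$ |
|---|---|---|---|
| $0$ | $-1<m<1$ | $1$ | $\lvert m\rvert$ |
| $0$ | $m>-1$ | $2/(2+m)$ | $\lvert m\rvert/(2+m)$ |
| $u/\Delta t$, any $\Delta t>0$ | $-1<m<0$ | $1$ | $\lvert m\rvert$ |
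| $c(x)u^q$ | $m>0$, $q\ge1+m$ | $1/q$ | $1-1/q$ |

## 3. The discrete problem

The proof of Lemma 2.5 uses the chain rule, which fails on a mesh. Near a degenerate boundary, or far from the solution, neighboring values can differ by large factors, so this failure is not a small perturbation. We replace the chain rule by an inequality that holds on every edge.

### 3.1. The difference schemes

Let $I$ and $\partial I$ be finite, nonempty sets of interior and boundary nodes, with weights $K_{ij}=K_{ji}\ge0$. An *edge* is a pair of nodes with $K_{ij}>0$ and at least one end in $I$. We consider

$$F_i(u)\equiv\sum_jK_{ij}D(u_i,u_j)(u_j-u_i)-g_i(u_i)+f_i=0,\qquad i\in I,\tag{3.1}$$

with prescribed values on $\partial I$.

*Assumption 3.1.* The graph induced on $I$ is connected, and every boundary node lies on an edge. The sources $f_i$ and the boundary values are nonnegative and not all zero. Each $g_i$ satisfies Assumption 2.2. One of the following cases holds, and $\theta\in(0,1)$ is defined accordingly.

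- **(A)** $D(a,b)=\big(\tfrac{a+b}2\big)^m$, with $|m|<1$, $0<\omega\le1$, and $\theta\equiv1-\omega(1-|m|)$.
- **(B)** $D(a,b)=\tfrac12(a^m+b^m)$, with $m\ge1$, $0<\omega\le1/(1+m)$, and $\theta\equiv1-\omega$.

Case (A) includes the five-point scheme [4, eq. (3.2)] with diffusivity $u^m$. No regularity or fineness of the mesh is assumed.

The discrete form of Algorithm 2.3 starts from any vector that is positive on $I$ and has the prescribed boundary values. Given the current iterate $v$, it solves

$$\sum_jK_{ij}D(v_i,v_j)(w_i-w_j)+\frac{g_i(v_i)}{v_i}w_i=f_i,\qquad i\in I,\tag{3.2}$$

and replaces $v_i$ by $v_i^{1-\omega}w_i^\omega$ for $i\in I$. The matrix in (3.2) is an irreducible nonsingular M-matrix, so $w>0$ on $I$.

**Lemma 3.2.** *Under Assumption 3.1, the system (3.1) has a solution $u_*$ that is positive on $I$.*

*Proof.* Let $J(a,b)=D(a,b)(a-b)$, with $J(0,0)=0$. This function is continuous on $[0,\infty)^2$ and homogeneous of degree $1+m>0$. It is also nonincreasing in $b$. Indeed, in case (A),

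$$\partial_bJ=D(a,b)\Big(m\frac{a-b}{a+b}-1\Big)\le0,$$

and in case (B), convexity of $s^m$ gives $2\partial_bJ=mb^{m-1}(a-b)-a^m-b^m\le-2b^m$.

Let $\xi\ge0$ solve $\sum_jK_{ij}(\xi_i-\xi_j)=1$ on $I$, with $\xi=0$ on $\partial I$. For small $\epsilon>0$,

$$\sum_jK_{ij}J(1+\epsilon\xi_i,1+\epsilon\xi_j)=\epsilon+O(\epsilon^2)>0 .$$

A large multiple $\bar u$ of $1+\epsilon\xi$ therefore dominates the boundary values and satisfies $\sum_jK_{ij}J(\bar u_i,\bar u_j)\ge f_i$.

On the box $0\le u\le\bar u$, we have $F_i\ge0$ where $u_i=0$ and $F_i\le0$ where $u_i=\bar u_i$. The Poincaré–Miranda theorem gives a zero of $F$. If this zero vanished at some $i\in I$, then $f_i$ and all neighboring values would vanish. By connectedness, all the data would then be zero. ∎

### 3.2. An inequality on each edge

Let $\chi(t)=D(e^t,e^{-t})$. This equals $\cosh^mt$ in case (A) and $\cosh mt$ in case (B). As we shall see, the contribution of an edge to the discrete form of (2.3) is a positive multiple of

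$$Q(r,\tau,X)\equiv\chi(r+\tau)\sinh(r-m\tau+X)\sinh X-X\chi(r)\sinh r .$$

**Lemma 3.3.** *In cases (A) and (B), for each $r\in\mathbb R$ there is a convex function $\Psi_r$ with $\Psi_r(0)=0$ such that, for all real $\tau$ and $X$,*

$$Q(r,\tau,X)\ge\Psi_r(\beta\tau+\omega X)-\theta\,\Psi_r(\tau)\tag{3.3}$$

*and*

$$\Psi_r(\tau)\ge\frac{E(-2|\tau|)}{8\cosh^2r}.\tag{3.4}$$

*Proof.* It suffices to treat the largest permitted parameter $\omega_0$, with corresponding values $\beta_0$ and $\theta_0$. To see this, suppose that $\Psi$ works for $\omega_0$, and let $\omega=\epsilon\omega_0$ with $0<\epsilon\le1$. Then

$$\beta\tau+\omega X=(1-\epsilon)\tau+\epsilon(\beta_0\tau+\omega_0X),\qquad\theta=1-\epsilon+\epsilon\theta_0 .$$

By convexity, $\Psi/\epsilon$ works for $\omega$.

*Case (A).* Here $\omega=1$, $\beta=-m$, and $\theta=|m|$. Set $a(x)=\cosh^m(r-x/m)$, so that $|(\log a)'|\le1$, and define

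$$\Psi(\tau)=\int_0^\tau\big[a(x)\sinh(r+x)-a(0)\sinh r\big]\,dx .$$

We claim that, for all $x_0$ and $x_1$,

$$\int_{x_0}^{x_1}a(x)\sinh(r+x)\,dx\le a(x_0)\sinh(r+x_1)\sinh(x_1-x_0).\tag{3.5}$$

Changing the signs of $r$, $x_0$, and $x_1$ leaves both sides unchanged, so we may assume that $x_0\le x_1$. Let $\epsilon=1$ if $r+x_1\ge0$, and let $\epsilon=-1$ otherwise. The function $e^{-\epsilon x}\sinh(r+x)$ is increasing. Using this fact and then $|(\log a)'|\le1$, we find for $x_0\le x\le x_1$ that

$$a(x)\sinh(r+x)\le a(x)e^{\epsilon(x-x_1)}\sinh(r+x_1)\le a(x_0)e^{\epsilon(2x-x_0-x_1)}\sinh(r+x_1).$$

Integration gives (3.5). Taking $x_0=-m\tau$ and $x_1=X-m\tau$, we obtain

$$Q\ge\Psi(X-m\tau)-\Psi(-m\tau).$$

Next, differentiation gives

$$\Psi''(x)=\cosh^{m-1}(r-x/m)\,\cosh\big((1+1/m)x\big)>0 .$$

Since $\cosh(r-x/m)\le e^{|x/m|}\cosh r$ and $-2<m-1<0$,

$$\Psi''(x)\ge\tfrac12e^{2m|x/m|}\cosh^{m-1}r\ge\tfrac12e^{-2|x|}\cosh^{-2}r .$$

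Two integrations give (3.4).

It remains to show that $\Psi(-m\tau)\le|m|\Psi(\tau)$. For $m<0$, this follows from convexity. For $0<m<1$, put $h=(1+1/m)|\tau|$ and $q=e^{-2h}$. Then

$$\frac{\Psi''(-m\tau)}{\Psi''(\tau)}=\left(\frac{\cosh(r-\tau/m)}{\cosh(r+\tau)}\right)^{1-m}\frac{\cosh mh}{\cosh h}\le e^{(1-m)h}\frac{\cosh mh}{\cosh h}=\frac{1+q^m}{1+q}\le2-m,$$

where the last step uses $q^m\le1-m+mq$. Integrating twice yields

$$\Psi(-m\tau)\le m^2(2-m)\Psi(\tau)\le m\Psi(\tau).$$

*Case (B).* Here $\omega=1/(1+m)$, $\beta=0$, and $\theta=m/(1+m)$. Let

$$B_a(x)=\cosh(a+x)-\cosh a-x\sinh a\ge0 .$$

The product formulas for hyperbolic functions give

$$2\chi(r+\tau)\sinh(r-m\tau+X)=\sinh\big((1+m)r+X\big)+\sinh\big((1-m)r-2m\tau+X\big)$$

and

$$2\sinh(a+x+X)\sinh X-2X\sinh a=B_a(x+2X)-B_a(x).$$

Therefore

$$4Q=B_{(1+m)r}(2X)+B_{(1-m)r}(2X-2m\tau)-B_{(1-m)r}(-2m\tau).$$

Define the convex functions

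$$\Psi(\tau)=\tfrac14B_{(1+m)r}\big(2(1+m)\tau\big),\qquad\Phi(\tau)=\tfrac14B_{(1-m)r}(-2m\tau).$$

Then $Q\ge\Psi(\omega X)-\Phi(\tau)$, and

$$\begin{aligned}\Psi'(\tau)&=(1+m)\cosh\big((1+m)(r+\tau)\big)\sinh\big((1+m)\tau\big),\\ \Phi'(\tau)&=m\cosh\big((m-1)(r+\tau)+\tau\big)\sinh m\tau .\end{aligned}$$

Both derivatives have the sign of $\tau$. Moreover,

$$\cosh\big((m-1)(r+\tau)+\tau\big)\le e^{|\tau|}\cosh\big((1+m)(r+\tau)\big),\qquad e^{|\tau|}\sinh(m|\tau|)\le\sinh\big((1+m)|\tau|\big).$$

Hence $|\Phi'|\le\theta|\Psi'|$, and so $\Phi\le\theta\Psi$. This proves (3.3). Finally, $\Psi(\tau)\ge\tau^2/2$ and $E(-2|\tau|)\le2\tau^2$, which give (3.4). ∎

### 3.3. Global convergence on every mesh

Fix a solution $u_*$ from Lemma 3.2, and let $Z$ be the set of boundary nodes with value zero. Call an edge *regular* if it does not meet $Z$, and fix an orientation $(i,j)$ of each regular edge. Define

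$$r_{ij}=\tfrac12\log\frac{u_{*i}}{u_{*j}},\qquad W_{ij}=4K_{ij}(u_{*i}u_{*j})^{(1+m)/2},$$

and

$$\mathcal E_h(y)\equiv\sum_{(i,j)\ \mathrm{regular}}W_{ij}\,\Psi_{r_{ij}}\Big(\frac{y_i-y_j}2\Big)+\sum_{i\in I}\Gamma_i(y_i).$$

Here $G_i$ and $\Gamma_i$ are formed from $g_i$ and $u_{*i}$ as in section 2.2, and $y=0$ on $\partial I\setminus Z$.

**Theorem 3.4.** *Under Assumption 3.1, the system (3.1) has exactly one solution $u_*$ that is positive on $I$. From every positive initial vector, the errors $y_k=\log(u_k/u_*)$ of the discrete algorithm satisfy*

$$\mathcal E_h(y_{k+1})\le\theta\,\mathcal E_h(y_k),\qquad \|y_k\|_\infty=O(\theta^{k/2}).$$

*The factor $\theta$ depends only on $m$ and $\omega$. The implied constant may depend on the problem and on $u_0$.*

*Proof.* Consider one step, and define $y$, $y_+$, and $p$ by (2.1) at the nodes outside $Z$. They vanish on $\partial I\setminus Z$. Multiply (3.2) by $1-e^{-p_i}$, multiply the corresponding equation for $u_*$ by $p_i$, subtract, and sum over $I$.

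On a regular edge, put $r=r_{ij}$, $\tau=(y_i-y_j)/2$, and $X=(p_i-p_j)/2$. Then

$$\begin{aligned}D(v_i,v_j)&=(v_iv_j)^{m/2}\chi(r+\tau),\\ w_i-w_j&=2(w_iw_j)^{1/2}\sinh(r-m\tau+X),\\ e^{-p_j}-e^{-p_i}&=2e^{-(p_i+p_j)/2}\sinh X .\end{aligned}$$

Since $v^mwe^{-p}=u_*^{1+m}$, the edge contributes $W_{ij}Q(r,\tau,X)$. The edges from a node $i$ to $Z$ together contribute $\sigma_iE(p_i)$, where

$$\sigma_i=D(1,0)\,u_{*i}^{1+m}\sum_{j\in Z}K_{ij}.$$

The other terms are as in Lemma 2.5. Thus

$$\sum_{\mathrm{regular}}W_{ij}Q+\sum_{i\in I}\Big[G_i(y_i)(e^{p_i}-1)-G_i(0)p_i+\sigma_iE(p_i)+f_iE(-p_i)\Big]=0 .$$

We have $y_+=\beta y+\omega p$, and $|\beta|\le\theta$ in both cases. Lemmas 2.6 and 3.3 therefore give

$$\mathcal E_h(y_+)+\sum_{i\in I}\sigma_iE(p_i)\le\theta\,\mathcal E_h(y).\tag{3.6}$$

This proves the first estimate. By (3.4), the differences of $y_k$ along regular edges are $O(\theta^{k/2})$. If some boundary value is positive, then $y_k$ vanishes at that node, and connectedness gives the second estimate.

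Otherwise $\sigma_i>0$ for some $i$. By (3.6), the value of $p_i$ at step $k$ is $O(\theta^{k/2})$. Since $y_{+,i}=\beta y_i+\omega p_i$ and $|\beta|<\theta^{1/2}$, we get $y_{k,i}=O(\theta^{k/2})$. Connectedness again gives the second estimate.

Uniqueness follows because every positive solution is a fixed point. ∎

*Remark.* Relaxation is necessary for $m\ge1$. Suppose that $g=0$, that the boundary values are zero, and that $u_0=au_*$ with a constant $a>0$. For either choice of $D$, homogeneity gives $u_k=a^{\beta^k}u_*$. If $\omega=1$, then $\beta=-m$, and for $m\ge1$ the iteration fails to converge from initial vectors arbitrarily close to $u_*$. Thus, among exponents $m>-1$, the unrelaxed iteration for the midpoint scheme with $g=0$ converges globally for all data as above if and only if $m<1$.

The lower growth condition on $g$ excludes backward Euler steps with $m>0$. The next example, which quantifies the familiar slow advance of a front under lagging, shows that this case really is different.

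*Example 3.5.* Take $m>0$, with $D$ and $\omega$ as in (A) or (B). Use nodes $0,\dots,n$, weights $K_{i,i+1}=n^2$, and both boundary values equal to $1$. Let

$$g_i(s)=cs,\qquad f_i=c\varepsilon,\qquad c=4^{-m}/2,\qquad\varepsilon=n^{-q},\qquad q=\lceil4/m\rceil .$$

The proof of Lemma 3.2 still gives a solution. By the maximum principle, this solution and every $w$ lie in $[\varepsilon,1]$.

The fluxes $n^2J(u_{*i},u_{*,i+1})$ decrease by at most $c$ per node, from a nonnegative to a nonpositive value. Their moduli are therefore at most $cn$. If $u_{*i}\ge1/2$, then $D(u_{*i},u_{*,i+1})\ge4^{-m}$, and so $u_{*i}-u_{*,i+1}\le1/(2n)$. By induction, $u_*\ge1/2$.

Now suppose that $v_i\le2\varepsilon$ for $j\le i\le n-j$. On the edges inside this interval, $D\le2^mn^{-4}$. For large $n$ and $j<i<n-j$, equation (3.2) gives

$$w_i-\varepsilon\le n^{-1}\max\{w_{i-1}-\varepsilon,\ w_{i+1}-\varepsilon\}.$$

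Hence $w$, and with it the next iterate, is at most $2\varepsilon$ for $j+q\le i\le n-j-q$. Starting from the value $\varepsilon$ on $I$, the middle value stays at most $2\varepsilon$ as long as $1+kq\le\lfloor n/2\rfloor$. The number of steps needed is therefore at least of order $n$.

## 4. The lagged operator as a preconditioner

We now return to the continuous problem and study the linearization at a solution, under hypotheses that include backward Euler steps for every $m>-1$. The linearization also governs the linear solves of a Newton–Krylov method that uses the true Jacobian and lags only in the preconditioner.

### 4.1. The spectrum and the GMRES method

*Assumption 4.1.* Assumption 2.1 holds, and $u\in\mathcal U$ solves (1.1). The function $g$ is continuously differentiable in $s$, and $c\equiv g_s(x,u)\in L^\infty(\Omega)$ satisfies $cu\ge g(x,u)\ge0$.

This covers $g=u/\Delta t$ and the choice $g=u^2$ used in [4]. Assumption 2.2 is not needed.

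We take $V$ to be complex and write $t=\log u$ and $|z|_K^2=Kz\cdot\bar z$. The lagged operator $L$ is given by the inner product

$$\langle v,\varphi\rangle_L\equiv\int_\Omega\big(u^mK\nabla v\cdot\nabla\bar\varphi+cv\bar\varphi\big).$$

Define $M$ on $V$ by

$$\langle Mv,\varphi\rangle_L=-m\int_\Omega u^mv\,K\nabla t\cdot\nabla\bar\varphi .$$

The preconditioned Jacobian is $-L^{-1}\mathcal F'(u)=I-M$. When $g$ is linear, $(1-\omega)I+\omega M$ is the linearization of Algorithm 2.3.

We first check that $M$ is bounded. Assumption 4.1 gives

$$\langle u,\varphi\rangle_L=\int_\Omega\big(f+cu-g(x,u)\big)\varphi\ge0\qquad\text{for }0\le\varphi\in V.\tag{4.1}$$

For bounded $v\in V$, the choice $\varphi=|v|^2/u$ yields $\int u^m|\nabla v-v\nabla t|_K^2\le\|v\|_L^2$. The triangle inequality then gives the standard Hardy inequality for a positive supersolution,

$$\int_\Omega u^m|v|^2|\nabla t|_K^2\le4\|v\|_L^2.\tag{4.2}$$

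By truncation, (4.2) holds on all of $V$. Hence $\|M\|_L\le2|m|$, and multiplication by any complex power of $u$ is an isomorphism of $V$.

Let $\kappa\equiv\operatorname{ess\,sup}u^m/\operatorname{ess\,inf}u^m$ be the contrast, and let $\mathcal C$ be the closed cardioid

$$\mathcal C\equiv\{z\in\mathbb C:2|z|^2\le|z|-\operatorname{Re}z\}=\{re^{i\phi}:0\le r\le\tfrac12(1-\cos\phi)\}.$$

**Theorem 4.2.** *Under Assumption 4.1, the spectrum of $M$ lies in $m\mathcal C$. For $\lambda\notin m\mathcal C$,*

$$\|(\lambda I-M)^{-1}\|_L\le C(m,\lambda)\,\kappa^{|\operatorname{Re}(1/\lambda)|/2},\tag{4.3}$$

*where $C(m,\lambda)$ depends only on $m$ and $\lambda$ and is continuous in $\lambda$.*

*Proof.* Let $\lambda\notin m\mathcal C$ and $\nu=1+m/\lambda$. The condition on $\lambda$ says that $|\nu-1|<1+\operatorname{Re}\nu$, or equivalently

$$(\operatorname{Im}\nu)^2<4\operatorname{Re}\nu.\tag{4.4}$$

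Given $\xi\in V$, set $v=u^{1-\nu/2}\xi$ and $\varphi=u^{\bar\nu/2}\xi$. Then

$$\begin{aligned}\langle(I-\lambda^{-1}M)v,\varphi\rangle_L&=\int_\Omega\Big[u^{1+m}K\big(\nabla\xi+\tfrac\nu2\xi\nabla t\big)\cdot\big(\nabla\bar\xi+\tfrac\nu2\bar\xi\nabla t\big)+cu|\xi|^2\Big]\\&=A+\nu N+\tfrac14\nu^2H+R,\end{aligned}\tag{4.5}$$

where

$$\begin{aligned}A&=\int_\Omega u^{1+m}|\nabla\xi|_K^2,&N&=\operatorname{Re}\int_\Omega u^{1+m}\bar\xi\,K\nabla t\cdot\nabla\xi,\\ H&=\int_\Omega u^{1+m}|\xi|^2|\nabla t|_K^2,&R&=\int_\Omega cu|\xi|^2 .\end{aligned}$$

These real numbers satisfy

$$A,H,R\ge0,\qquad N^2\le AH,\qquad2N+R\ge0.\tag{4.6}$$

The second condition is the Cauchy–Schwarz inequality. The third is (4.1) with test function $|\xi|^2$ when $\xi$ is bounded, and it extends to all of $V$ by (4.2).

Suppose that the last expression in (4.5) vanishes at a nonzero point of the cone (4.6). Then $H>0$, since $H=0$ would force $N=0$ and $A+R=0$. Scaling to $H=1$ and completing the square, we obtain

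$$(\nu+2N)^2=4(N^2-A)-4R\le-4R .$$

Thus $\nu+2N$ is purely imaginary, and

$$(\operatorname{Im}\nu)^2\ge4R\ge-8N=4\operatorname{Re}\nu .$$

This contradicts (4.4).

The section of the cone on which $S\equiv A+H+R$ equals $1$ is compact. The modulus of (4.5) is therefore at least $\delta(\nu)S$, where $\delta$ is positive and continuous on the region (4.4).

On the other hand, direct substitution gives

$$\|v\|_L^2\le(2+|\nu|)^2\,\|u^{1-\operatorname{Re}\nu}\|_\infty\,S,\qquad\|\varphi\|_L^2\le(2+|\nu|)^2\,\|u^{\operatorname{Re}\nu-1}\|_\infty\,S .$$

The product of the two supremum norms is $\kappa^{|\operatorname{Re}(1/\lambda)|}$. Consequently,

$$|\langle(I-\lambda^{-1}M)v,\varphi\rangle_L|\ge\frac{\delta(\nu)}{(2+|\nu|)^2}\,\kappa^{-|\operatorname{Re}(1/\lambda)|/2}\,\|v\|_L\|\varphi\|_L .$$

As $\xi$ ranges over $V$, so does each of $v$ and $\varphi$. Hence $I-\lambda^{-1}M$ and its adjoint are both bounded below by the displayed constant. Invertibility and (4.3) follow. ∎

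The GMRES method [11], applied to $I-M$ in the inner product $\langle\cdot,\cdot\rangle_L$, minimizes at step $j$ the norm $\|P(M)r_0\|_L$ over polynomials of degree at most $j$ with $P(1)=1$. Here $r_0$ is the initial residual.

**Corollary 4.3.** *There is a constant $C_m$, depending only on $m$, with the following property. Under Assumption 4.1, this GMRES method reduces the residual norm by a factor $\eta\in(0,1)$ in at most $C_m\log(2\kappa/\eta)$ steps.*

*Proof.* Since $\mathcal C\cap\mathbb R=[-1,0]$ and $m>-1$, we have $1\notin m\mathcal C$. Let $\mathcal N$ consist of the points within a fixed small distance of $m\mathcal C$, chosen so that $1\notin\mathcal N$. This compact set is star-shaped about $0$, so $\mathcal N\cup\{1\}$ has connected complement.

By Runge's theorem, there is a polynomial $P$, depending only on $m$, with $P(1)=1$ and $|P|\le1/2$ on $\mathcal N$. Integrate the resolvent over a fixed contour in $\mathcal N$ that surrounds $m\mathcal C$. By (4.3),

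$$\|P(M)^j\|_L\le C\kappa^{C}2^{-j},$$

with $C$ depending only on $m$. This bounds the relative residual after $j\deg P$ steps. ∎

### 4.2. Sharpness

One family of examples shows that both the cardioid and the contraction factor of section 2 are exact.

**Proposition 4.4.** *Fix $m$.*

*(a) The eigenvalues of $M$, taken over all one-dimensional problems that satisfy Assumption 4.1 with $g$ linear in $u$, are dense in $m\mathcal C$.*

*(b) For each $\omega$ allowed in Theorem 2.7, no constant smaller than $\rho$ makes (2.6) valid for all problems with $g\equiv0$.*

*Proof.* Let $\Omega=(0,\ell)$ and $\Sigma=\{0,\ell\}$. For $b\in\mathbb R$, write $b_+=\max\{b,0\}$ and take

$$u=e^x,\qquad K=e^{(b-1-m)x},\qquad g(x,s)=b_+e^{(b-1)x}s,\qquad f=(b_+-b)e^{bx}.$$

Assumption 4.1 holds. With $\nu=1+m/\lambda$, the equation $M(uy)=\lambda uy$ becomes

$$-\big(e^{bx}(y'+\nu y)\big)'+b_+e^{bx}y=0,\qquad y(0)=y(\ell)=0 .$$

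It has the solution $y=e^{-(b+\nu)x/2}\sin(\pi x/\ell)$ when

$$\nu=b\pm2i\sqrt{b_++\pi^2/\ell^2}.$$

As $b$ and $\ell$ vary, these numbers run through all nonreal $\nu$ with $(\operatorname{Im}\nu)^2>4\operatorname{Re}\nu$. This proves (a).

For (b), take $b=0$, so that $g=0$. The eigenvalue $\lambda=m/(-1+2\pi i/\ell)$ tends to $-m$ as $\ell\to\infty$ and to $0$ as $\ell\to0$.

The solution of a linear elliptic problem depends smoothly, in $H^1$, on its coefficient in $L^\infty$. Hence the map $y\mapsto y_+$ has derivative $(1-\omega)y+\omega u^{-1}M(uy)$ at $0$ in each direction $y\in V\cap L^\infty$. Suppose that (2.6) holds with a constant $\rho'$. Differentiate it in the directions of the real and imaginary parts of the eigenfunction, and add the squares. This gives $|1-\omega+\omega\lambda|\le\rho'$. The two limits of $\lambda$ give $\rho'\ge\rho$. ∎

*Remark.* On $\mathcal C$, the largest modulus is $1$ and the largest real part is $1/8$. For linear $g$ and $m>0$, we conclude the following about the linearized iteration.

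- Without relaxation, its spectral radius is at most $m$, for every time step.
- If $m<8$, some $\omega$ depending only on $m$ keeps the spectral radius uniformly below one.
- If $m>8$, there are problems for which the spectral radius exceeds one for every $\omega>0$. Corollary 4.3 still applies to these problems.

## 5. Summary and conclusions

For power-law diffusion with nonnegative data, the lagged approximation need not be a small perturbation of the Jacobian in order to work. Under the growth conditions of Assumption 2.2, Theorem 2.7 gives global convergence at a rate depending only on $m$ and $\omega$. Without absorption, the rate is sharp, no relaxation is needed for $|m|<1$, and a fixed geometric relaxation handles every $m>-1$. Theorem 3.4 gives global convergence with a mesh-independent factor for two standard schemes, including the case of zero boundary values.

Backward Euler steps with $m>0$ behave differently. Example 3.5 shows that the iteration can then be slow, and Proposition 4.4 shows that for $m>8$ it can be linearly unstable under every relaxation. At a solution of the continuous problem, the lagged operator nevertheless remains a good preconditioner. Theorem 4.2 and Corollary 4.3 bound the GMRES iteration count by a multiple of $\log(2\kappa/\eta)$, uniformly in the time step.

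The proofs use both the pure power law and the sign of $f$. The third test problem of [4], which motivated this work, is not itself covered: its diffusivity has an extra factor $e^u$, and its manufactured source is negative near the boundary. We have not treated inexact linear solves or a discrete version of Theorem 4.2. We also leave open whether the iteration converges globally, though slowly, for backward Euler steps with $0<m<1$ and positive data.
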